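# Flows with Many Cost Constraints Are P-Complete to Approximate, with Applications to Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Plotkin showed that cost constraints can be added to a flow problem at a modest price in running time, provided an approximate answer is acceptable. Their algorithms perform a sequence of iterations whose number is polynomial in the number of costs or commodities. We show that when this number is part of the input, no algorithm with polynomial work has polylogarithmic parallel time, unless P = NC.

There is a constant $\delta>0$ such that three fractional problems are P-complete, under logspace reductions, to approximate within a factor $N^\delta$, where $N$ is the input size. They are: routing one unit of flow under many cost measures in an undirected graph; undirected multicommodity flow with per-commodity costs; and directed multicommodity flow with no costs at all. All numbers in the hard instances are polynomially bounded.

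The proof rests on a linear sketch of an $n$-bit memory, with seed and output of $O(\log n)$ bits, against which packing constraints can check any bit of the memory.

## 1 Introduction

### 1.1 The Problem

In the *multi-cost flow problem* we are given a graph with a source and a sink, and nonnegative cost vectors $\beta_1,\dots,\beta_q$ on its edges. We seek a unit flow $f$ minimizing $\lambda=\max_i\sum_e\beta_i(e)|f_e|$. In *multicommodity flow with per-commodity costs*, $k$ commodities share the edge capacities, each pays according to its own cost vector, and all demands are to be met within a given total cost.

Karger and Plotkin [15] treated both as packing problems with added budgets of unbounded width. Their method repeatedly solves a single-commodity, single-cost problem. The number of repetitions is polynomial in $q$ or $k$, and each uses prices produced by the one before. We ask how far this chain can be shortened, by any algorithm.

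There were reasons to hope that it could be removed. Explicitly given packing programs have $(1+\epsilon)$-approximations in NC, by Luby and Nisan [18]; see [5] for the current bounds. Maximum flow can be approximated in RNC [20]. Multicommodity flow can be approximated in a number of rounds that is polylogarithmic apart from a polynomial dependence on the length of the flow paths [1]. For undirected graphs with one cost function shared by all commodities, Haeupler, Jiang, Long, Saranurak and Wang [11] recently obtained a randomized $(1+\epsilon)$-approximation of subpolynomial depth, for any number of commodities.

The known lower bounds do not settle the question. Those of Grigoriadis and Khachiyan [10] and Klein and Young [16] apply to algorithms that use an optimization oracle. The hardness results for maximum flow [9], minimum-cost maximum flow [21], positive linear programming [22] and two-commodity flow [13, 6] require some constraint or objective to be met exactly or to very high accuracy. We know of no published P-completeness proof for the problems above that survives a constant-factor violation of the capacities and budgets.

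We give one that survives a polynomial factor. For some constant $\delta>0$, both problems are P-complete to approximate within $N^\delta$. This holds in undirected graphs with 0/1 costs. The first problem needs no capacities, and in the second all commodities may have the same source and sink. In directed acyclic graphs the costs can be eliminated, so the result also covers ordinary maximum concurrent flow and maximum multicommodity flow.

The reductions have polynomial size. Hence an approximation algorithm with polynomial work and depth $N^{o(1)}$ for any of these problems would give subpolynomial depth for every problem in P (with randomization, if the algorithm uses it). Barring this, the depth bound of [11] extends neither to directed graphs nor to the two generalizations studied in [15].

Our results need $q$ or $k$ to grow with the input. They say nothing about two-cost flow or about sequential running time. The constant $\delta$ is very small, and we have not tried to optimize it.

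### 1.2 Computing with Constraints

A unit of flow in a layered graph of polynomial size behaves like a nondeterministic machine with $O(\log n)$ bits of memory. We ask it to evaluate a circuit with $n$ gates. It cannot remember the gate values, so it guesses the inputs of each gate, and the budgets must expose wrong guesses. A fractional flow can spread its wrong guesses evenly over the gates. Lying at a single gate must therefore overload some budget by a factor well above $n$, while honest flows meet every budget whatever the gate values are.

A small example shows how this is possible. Suppose the memory consists of two elements $a,a'$ of a field $F$. Use one unit of flow for each *seed* $s\in F$, and let it remember only $a+sa'$. For each pair $(\bar a,\bar a')$, create a budget that charges unit $s$ if it remembers $\bar a+s\bar a'$ but guesses a pair other than $(\bar a,\bar a')$. Distinct lines meet at most once, so the honest units together pay at most 1 to each budget. But all units that remember correctly and guess wrongly pay to the same budget.

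Repeating this halving $\log n$ times, as in the sum-check protocol [19], shrinks the memory to one field element. Unfortunately each round needs a fresh seed of $\Omega(\log n)$ bits, and the graph has size $n^{\Theta(\log n)}$. Most of our work goes into making it polynomial.

We use two devices. The first lets many rounds have short seeds. A short seed gives only weak evidence of a lie, so when such evidence appears we set that seed aside and check the same claim again with the next one. Evidence from different rounds then multiplies. The price is that we must store a sketch for every subsequence of seeds that might survive. Applied recursively, this shrinks the memory to $\log n\cdot(\log\log n)^{O(1)}$ bits. The second device shares seeds along the edges of a hypercube. It compresses by a factor $\Omega(\log\log n)$ in one round, and a constant number of such rounds finishes the job.

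Several ideas come from earlier work. The closest precedents are the refereed games of Feige and Kilian [7], which use algebraic codes to locate the step where a false computation leaves the true one, and the work of Kalai, Raz and Regev [14], who derive hardness of approximate linear programming from no-signaling proofs by quasi-polynomial reductions. Checking a memory against a short hash goes back to Blum et al. [3]. Setting a seed aside resembles sketch switching in robust streaming [2]. The hypercube is used for its large induced matchings, as are the Ruzsa–Szemerédi graphs of [8]. Section 3.3 forces commodities onto intended paths by a labeling in the style of [12, 4].

## 2 Checking a Memory With Budgets

### 2.1 Definitions and notation

Vectors of bits are over $GF(2)$, logarithms are to base 2, and $[u]=\{1,\dots,u\}$. An *audit from $u$ bits to $u'$ bits* consists of the following.

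- A set $S=\{0,1\}^\sigma$ of *seeds*, and for each $s\in S$ a linear map $H_s$ from $u$ bits to $u'$ bits. We call $H_sw$ the *sketch* of $w$.
- For each address $j\in[u]$, a rooted tree $T_j$. Some non-root nodes $v$ are *probes* and have an address $a(v)\in[u']$. A *labeling* gives a bit to each node. The *history* of a node is the sequence of labels on the path from the root to it.
- For each $j,w,s$, a designated *honest* labeling of $T_j$. It gives the root the label $w_j$ and each probe $v$ the label $(H_sw)_{a(v)}$.
- For each $j$, a collection of *traps*. A trap sits at a non-root node $v$ of $T_j$ and is a set of pairs (seed, history of $v$). It *catches* a labeling under $s$ if it contains the pair formed by $s$ and the history of $v$.

A labeling of $T_j$ is a *lie* for $(w,s)$ if every probe $v$ has the label $(H_sw)_{a(v)}$ but the root label is not $w_j$. An audit with *error* $\eta$ must satisfy three conditions.

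**(A1)** For every $w$ and every trap, there is at most one seed $s$ under which the trap catches the honest labeling for $(w,s)$.

**(A2)** For every $w$ and $j$ there is a set $\mathcal B_j(w)$ of at most $\eta|S|$ traps of $T_j$ such that, for every $s$, each lie for $(w,s)$ is caught under $s$ by one of them.

**(A3)** Column $j$ of $H_s$ is zero outside the addresses probed in $T_j$.

Traps will become budgets, and (A1) and (A2) will give the two sides of the gap. Condition (A3) is used only to compute $H_s$ in small space.

An audit has *size* $R$ if every tree has at most $R$ nodes. It has *length* $c$ if the trees have depth at most $c$, and the seeds, and the names of the nodes and traps of each tree, have at most $c$ bits.

We use three simple modifications, none of which changes the size or the error.

1. Inputs and sketches may be padded with zeros.
2. A long input may be cut into blocks that are sketched with the same seed. The tree for an address is then its tree within its block, with the probe addresses shifted. The length is unchanged.
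3. Unused bits may be appended to the seed. Each trap is then replaced by one trap for each value of these bits.

### 2.2 Construction

**The cube audit.** Let $\nu\ge m\ge2$, $M=2^m$ and $F=GF(2^\nu)$. Fix an injection of the cube $X=\{0,1\}^m$ into $F$, so that polynomials over $F$ can be evaluated on $X$. Write $x^i$ for $x$ with its $i$th bit flipped. Let $\mathcal P$ be the set of polynomials over $F$ of degree less than $M/4$.

The input is a list $w=(p_1,\dots,p_m)$ of members of $\mathcal P$, which takes $m\nu M/4$ bits. A seed is a function $s:X\to F$. The sketch, which takes $\nu M$ bits, is the function

$$(H_sw)(x)=\sum_{i=1}^m p_i(x)\,s(x^i),\qquad x\in X. \tag{1}$$

Each tree is a path, consisting of the root followed by one probe for each bit of the sketch. The history of its last node is thus a pair $(z,h)$, where $z$ is a bit and $h:X\to F$.

Suppose address $j$ lies in $p_i$, and let $X_0=\{x:x_i=0\}$. For $g\in\mathcal P$, let $s+g$ denote the seed obtained from $s$ by adding $g(x)$ to $s(x^i)$ for each $x\in X_0$. At the last node of $T_j$ we put a trap for each triple $(\bar s,\bar p,\bar h)$ of a seed, a member of $\mathcal P$ and a function $X\to F$. It contains $(s,(z,h))$ when both of the following hold:

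- $z$ differs from the bit of $\bar p$ in the position that $j$ occupies in $p_i$;
- for some $g\in\mathcal P$ we have $s=\bar s+g$, and $h=\bar h+\bar p\,g$ on $X_0$.

**Composition with retries.** Let $1\le d\le L$. For $l=1,\dots,d$, take an audit from $u_{l-1}$ bits to $u_l$ bits, with maps $H^l_s$ and trees $T^l_j$. We may assume that they have a common seed set $S$. A seed of the composition is a sequence $(s_1,\dots,s_{d+L-1})$ of members of $S$. The sketch has one block

$$H^d_{s_{i_d}}\cdots H^1_{s_{i_1}}w \tag{2}$$

for every set $I=\{i_1<\dots<i_d\}\subseteq[d+L-1]$. It therefore takes at most $4^Lu_d$ bits.

The tree for address $j$ is glued together from *copies* of the given trees. A copy $Q$ has a level $l$ and an address $j_Q$, and is a copy of $T^l_{j_Q}$. It also has a number $r$, meaning that it uses the seed $s_r$, and a *kept set* $I_Q\subseteq[r-1]$ of size $l-1$. Finally, each labeling of the whole tree determines a bit called the *claim* of $Q$.

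The first copy has $l=r=1$ and address $j$, and its claim is the root label. Further copies are attached by identifying their roots with non-root nodes of an existing copy $Q$, according to two rules.

- *Descent.* If $l<d$, attach at each probe $v$ of $Q$ a copy with level $l+1$, address $a(v)$, number $r+1$ and kept set $I_Q\cup\{r\}$. Its claim is the label of $v$.
- *Retry.* If $r-l<L-1$, attach at each non-root node of $Q$ a copy with number $r+1$ and with the same level, address, kept set and claim as $Q$.

The difference $r-l$ counts the retries leading to $Q$, so $r\le d+L-1$. The probes of the composition are the probes $v$ of the copies of level $d$. Such a probe addresses bit $a(v)$ of block $I_Q\cup\{r\}$.

A labeling of the whole tree *induces* a labeling of each copy, in which the non-root nodes keep their labels and the root receives the claim. For $I_Q=\{i_1<\dots<i_{l-1}\}$, put

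$$w_Q=H^{l-1}_{s_{i_{l-1}}}\cdots H^1_{s_{i_1}}w. \tag{3}$$

The honest labeling gives $w_j$ to the root, and gives the non-root nodes of $Q$ their honest labels for $(w_Q,s_r)$. By induction on $r$, the claim of $Q$ is then bit $j_Q$ of $w_Q$. So every induced labeling is honest, and the probes agree with (2).

Traps sit at the non-root nodes $v$ of copies with $r-l=L-1$. The path from the root to such a node runs through copies $Q_1,\dots,Q_r$. Let $v_i$ be its last node in $Q_i$, so that $v_r=v$. Call $i$ *spent* if $i=r$, or if $i<r$ and $Q_{i+1}$ is a retry. Exactly $L$ indices are spent, and none belongs to the kept set of any of $Q_1,\dots,Q_r$.

A trap at $v$ is specified by a value $\bar s_i$ for each unspent $i\in[d+L-1]$, and a trap $B_i$ of $Q_i$ at $v_i$ for each spent $i$. It catches a labeling when $s_i=\bar s_i$ for every unspent $i$, and $B_i$ catches the induced labeling of $Q_i$ under $s_i$ for every spent $i$. This condition depends only on the seed and the history of $v$, as required.

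### 2.3 Analysis

**Lemma 2.1** *The cube audit has error $2^{-\nu M/4}$, size $\nu M+1$ and length $O(\nu M)$.*

*Proof:* The size, the length and (A3) are immediate. Fix $j$, and with it $i$ and $X_0$. If $x\in X_0$, then $x^{i'}\in X_0$ for every $i'\ne i$. Since $s$ and $s+g$ agree on $X_0$, (1) gives

$$H_{s+g}w=H_sw+p_i\,g\qquad\text{on }X_0. \tag{4}$$

Suppose the trap $(\bar s,\bar p,\bar h)$ catches the honest labelings for $w$ under both $\bar s+g$ and $\bar s+g'$. Its first condition gives $p_i\ne\bar p$. Its second condition and (4) show that $(p_i-\bar p)(g-g')$ vanishes on $X_0$. This polynomial has degree less than $M/2=|X_0|$, so it is zero, and $g=g'$. This proves (A1).

The sets $\{s+g:g\in\mathcal P\}$ partition the seeds into classes of size $|\mathcal P|=2^{\nu M/4}$. Choose one $\bar s$ from each class, and put the trap $(\bar s,p_i,H_{\bar s}w)$ in $\mathcal B_j(w)$. By (4), it catches every lie under every seed of that class. This proves (A2). ∎

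The next lemma is the central one. Composing $L$ audits in the usual way would multiply the length by $L$ without improving the error. With retries, the error is also raised to the power $L$.

**Lemma 2.2** *If the given audits have size $R$, error $\eta$ and length $c$, then their composition has size $(2R)^{2L}$, error $(2R)^{2L}\eta^L$ and length $O(Lc)$.*

*Proof:* At most $2R$ copies are attached to each copy, and the numbers of the copies are less than $2L$. This gives the size and the depth. A node is named by $v_1,\dots,v_r$ and the pattern of descents and retries. A trap is named by its node and fewer than $2L$ seeds and traps. So the length is $O(Lc)$.

For (A1), fix $w$ and a trap. The trap fixes the unspent seeds. Kept sets contain only unspent indices, so by (3) it fixes every $w_{Q_i}$. For each spent $i$, condition (A1) for $B_i$ and $w_{Q_i}$ now leaves at most one value of $s_i$.

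For (A2), let $\mathcal B_j(w)$ consist of all traps in which each $B_i$ belongs to the set $\mathcal B_{j_{Q_i}}(w_{Q_i})$ of the corresponding audit. Here $w_{Q_i}$ is computed from the unspent seeds that the trap specifies. Counting the choices of the node, the $d-1$ unspent seeds and the $L$ traps, we get

$$|\mathcal B_j(w)|\le(2R)^{2L}\,|S|^{d-1}(\eta|S|)^L=(2R)^{2L}\eta^L\,|S|^{d+L-1}.$$

Now take a seed and a lie. We walk down the tree, staying in copies $Q$ whose claim is false, that is, different from bit $j_Q$ of $w_Q$. The first copy qualifies. Let the current copy $Q$ have level $l$ and number $r$.

- Suppose some probe of $Q$ disagrees with $H^l_{s_r}w_Q$. Then $l<d$, because in a lie the probes of level $d$ agree with (2). The descent at this probe has a false claim, and we move there.
- Otherwise the induced labeling of $Q$ is a lie for $(w_Q,s_r)$. Some $B_r\in\mathcal B_{j_Q}(w_Q)$ catches it, at a node $v_r$. If $r-l<L-1$ we move to the retry at $v_r$, whose claim is still false. If $r-l=L-1$ we stop.

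The walk must stop, and by then it has found a trap $B_i$ for each of the $L$ spent indices. Together with the unspent seeds, these specify a member of $\mathcal B_j(w)$ that catches the lie.

For (A3), suppose column $j$ is nonzero at address $j_d$ of block $I$. By (A3) for the given audits, there are addresses $j=j_0,j_1,\dots,j_d$ such that $T^l_{j_{l-1}}$ probes $j_l$ for each $l$. Use these probes in the copies whose numbers lie in $I$, and retry in the other copies. This takes $i_d-d\le L-1$ retries and reaches a probe with the required address. ∎

We now choose parameters. A *$(b,K)$-audit* is one of size $2^b$ and error $2^{-Kb}$. Let $b\ge4L$ and $b'=\lfloor b/4L\rfloor$. Then $4Lb'\le b\le8Lb'$ and $(2\cdot2^{b'})^{2L}\le2^{4Lb'}$, so Lemma 2.2 has the following consequence.

$(*)$ *A chain of at most $L$ $(b',8K+4)$-audits of length $O(b')$, leading from $u$ bits to $u'$ bits, gives a $(b,K)$-audit of length $O(b)$ from $u$ bits to $4^Lu'$ bits.*

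**Lemma 2.3** *For every integer $K\ge1$ there is an integer $C$ such that $(b,K)$-audits of length $Cb$ exist in the following cases, all parameters being positive integers:*

*(a) from $u$ bits to at most $4u/m+Cb$ bits, if $m\ge2$ and $b\ge\max(C,m2^m)$;*

*(b) from $u$ bits to at most $u/2^e$ bits, if $e\ge C$, $b\ge Ce$ and $u\ge16^eb$;*

*(c) from $2^xb$ bits to $x^{17}b$ bits, if $x\ge C$ and $b\ge Cx$.*

*Proof:* Increasing $C$ weakens each statement, so we may prove them separately. Each is proved for all $K$ before the next.

(a) Apply the cube audit to blocks of the input, with $\nu=\lceil4Kb/M\rceil\ge m$. Then $4Kb\le\nu M\le5Kb$. The error is at most $2^{-Kb}$, and the size is at most $5Kb+1\le2^b$ for large $C$. Each block shrinks by the factor $m/4$, and padding the last block adds at most $5Kb$ bits to the sketch.

(b) Let $C_a$ be the constant of (a) for $8K+4$. Apply $(*)$ with $L=e$ to a chain of $e$ audits from (a) with $m=64$. These exist for large $C$, since $b'\ge\lfloor C/4\rfloor$. The chain ends with at most

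$$16^{-e}u+2C_ab\le(1+2C_a)16^{-e}u$$

bits. Multiplying by $4^e$ gives at most $2^{-e}u$ when $e$ is large.

(c) Let $C_b$ be the constant of (b) for $8K+4$. Put

$$L=8\lceil\log x\rceil,\qquad E=\lceil2x/L\rceil,\qquad y_0=\max(15,4C_b).$$

For large $C$ we have $x\ge y_0$, $C_b\le E\le4x/L$, and $b'\ge b/8L\ge C_bE$.

Start with $y=x$. While $y\ge y_0$, set $e=\min(E,\lfloor y/4\rfloor)$, use (b) with parameter $b'$ to pass from $2^yb$ bits to $2^{y-e}b$ bits, and replace $y$ by $y-e$. The hypotheses of (b) hold because $C_b\le e\le E$ and $4e\le y$.

At most $x/E\le L/2$ steps have $e=E$. Every other step multiplies $y$ by at most $4/5$, so there are at most $4\log x\le L/2$ of those. By $(*)$, the composed sketch has at most $4^L2^{y_0}b\le(2x)^{16}2^{y_0}b$ bits. This is at most $x^{17}b$ for large $x$. ∎

To sketch $n$ bits, for large $n$, let $C$ be the constant of Lemma 2.3 for $K=12$. Put

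$$x=\lceil\log n\rceil,\qquad x'=\lceil17\log x\rceil,\qquad m=\lfloor\tfrac12\log x\rfloor,\qquad b'=Cx.$$

We form a chain of twenty $(b',12)$-audits. Two applications of (c) lead from $n\le2^xb'$ bits to $x^{17}b'\le2^{x'}b'$ bits, and then to $(x')^{17}b'$ bits. Since $m2^m\le b'$ and $x'=O(m)$, eighteen applications of (a) leave at most

$$(4/m)^{18}(x')^{17}b'+2Cb'=O(\log n)$$

bits. Now apply $(*)$ with $L=20$, $K=1$ and $b=80b'$. The error is at most $2^{-b}\le n^{-3}$.

It remains to check that this audit is *explicit*. By this we mean that $O(\log n)$ space suffices to recognize names of nodes and traps, to find parents, probe addresses and the node of a trap, to test membership in a trap, and to compute entries of $H_s$.

Every vector in the construction has polynomially many bits, and every audit has length $O(\log n)$. For a cube audit, each of these tasks is field arithmetic and exhaustive search on $O(\log n)$ bits. The field itself is also found by exhaustive search.

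For a composition, we scan the name of a node from the root, storing only the current level, number, address and kept set. Questions about individual copies are passed to the constituent audits one at a time, reusing space. Their parameters are recomputed from the recurrences above. By (A3), an entry of (2) is a sum of products over chains of probed addresses. We enumerate these chains as sequences of $d$ probe names, always taking the first probe with a given address, which needs $O(Lc)=O(\log n)$ bits. Compositions are nested only three deep, so the total space is logarithmic. We have proved:

**Theorem 2.4** *For all large $n$ there is an explicit audit from $n$ bits to $O(\log n)$ bits with length $O(\log n)$ and error $n^{-3}$.*

## 3 Applications

### 3.1 Multi-cost flows

We reduce from the circuit value problem, which is P-complete under logspace reductions [17]. After the usual conversion to NAND gates, a circuit has values $w_1=0$ and

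$$w_t=1-w_{a_t}w_{a'_t}\qquad(2\le t\le n),$$

where $a_t,a'_t<t$. The question is whether $w_n=1$. By padding we may assume that $n$ is large. Let $w^t$ be the $n$-bit vector $(w_1,\dots,w_t,0,\dots,0)$, and let $e_t$ be the $t$th unit vector. Fix the audit of Theorem 2.4.

We first turn trees into graphs. Given an address $j$, a bit $z$ and a possible sketch $h$, allow each probe $v$ of $T_j$ only the label $h_{a(v)}$, and allow the other non-root nodes both labels. For a node $v$ and a history $\pi$, define a two-terminal graph $G(v,\pi)$ recursively. It starts with an edge named $(v,\pi)$. This is followed in series, for each child $v'$ of $v$, by the parallel composition of the graphs $G(v',\pi\xi)$ over the labels $\xi$ allowed at $v'$. Let $A(j,z,h)=G(\text{root},z)$.

This graph is series-parallel. Hence every simple undirected path between its terminals is a directed path or the reverse of one. The directed paths correspond to the labelings with root $z$ whose probes agree with $h$, and such a path uses $(v,\pi)$ exactly when $\pi$ is the history of $v$.

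The graph has one layer of edges for each node of $T_j$, in preorder. A vertex between two layers can be named by the next node and the history of that node's parent. So the graph has polynomial size and can be written down in logarithmic space.

For each seed $s$ we build a graph $D_s$. It has a *junction* $(t,h)$ for each $2\le t\le n$ and each bit string $h$ of the length of a sketch, and a junction $(1,0)$, which is its source. For each $t\ge2$, each junction $(t-1,h)$ and each pair of bits $z,z'$, put

$$h'=h+(1-zz')H_se_t. \tag{5}$$

Join $(t-1,h)$ to $(t,h')$ by a *link*, which is the series composition of the four graphs

$$A(a_t,z,h),\quad A(a'_t,z',h),\quad A(a_t,z,h'),\quad A(a'_t,z',h').$$

For $t=n$ include only the links with $zz'=0$. Finally, merge the junctions $(n,h)$ into a sink. Checking the guesses against both ends of a link will let us ignore edge directions.

The graphs $D_s$ all have the same layers. There is one *budget* for each $t\ge 2$, each of the four positions in a link, and each trap $B$ of the tree used in that position. If $B$ sits at $v$, the budget is the set of all edges $(v,\pi)$ at that step and position, in all the graphs $D_s$, for which $(s,\pi)\in B$. There are polynomially many budgets, each lies within one layer, and the whole construction takes logarithmic space.

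**Lemma 3.1** *If $w_n=1$, there are directed source–sink paths, one in each $D_s$, that together use at most one edge of each budget. If $w_n=0$, there is a set of at most $|S|/n$ budgets whose union meets every undirected source–sink path in every $D_s$.*

*Proof:* Suppose $w_n=1$. In $D_s$, follow the junctions $(t,H_sw^t)$, using the links with $(z,z')=(w_{a_t},w_{a'_t})$. In the first two positions of a link use the honest labelings for $(w^{t-1},s)$, and in the last two use those for $(w^t,s)$. Each path has one edge in each layer, and by (A1) each budget is met for at most one seed.

Suppose $w_n=0$. For each $t$, take the budgets given by

$$\mathcal B_{a_t}(w^{t-1}),\quad\mathcal B_{a'_t}(w^{t-1}),\quad\mathcal B_{a_t}(w^t),\quad\mathcal B_{a'_t}(w^t)$$

in the four positions respectively. There are at most $4n\cdot n^{-3}|S|\le|S|/n$ of them.

Call a junction $(t,h)$ of $D_s$ *true* if $t<n$ and $h=H_sw^t$. The source is true and the sink is not. A simple source–sink path therefore crosses, in one direction or the other, a link with exactly one true end. Let this link belong to step $t$.

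Its pair $(z,z')$ is not $(w_{a_t},w_{a'_t})$. For $t<n$, that pair would make both ends true, by (5). For $t=n$, there is no link with that pair, since $w_n=0$.

Thus one of the two labelings that are checked against the true end has a wrong root and correct probes. It is a lie, and by (A2) the path uses an edge of one of the chosen budgets. ∎

Join all the graphs $D_s$ in series, and let the cost vectors be the indicator vectors of the budgets. If $w_n=1$, some path has every cost at most 1. If $w_n=0$, every path pays a total of at least $|S|$ to a fixed set of at most $|S|/n$ budgets. By path decomposition so does every unit flow, and hence $\lambda\ge n$.

This instance, like the two below, has size $N\le n^{O(1)}$. Fix $\delta>0$ so that $N^\delta\le n/3$ in all three cases. All three problems are linear programs, and so lie in P.

**Theorem 3.2** *It is P-complete under logspace reductions to approximate multi-cost flow within a factor $N^\delta$, when the number of costs is part of the input. This holds for undirected graphs with 0/1 costs and no capacities.*

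A shortest path under $\sum_i\beta_i$ is a $q$-approximation and can be found in NC. So the ratio in Theorem 3.2 is best possible up to the value of $\delta$, unless P = NC.

### 3.2 Per-commodity costs

We would like to replace each budget by one shared edge of capacity 1. Done directly, this would merge edges that remember different things. We avoid the problem by using many shifted copies of each graph.

Let $q\ge2$ be the number of budgets. Replace every edge of every $D_s$ by a path of $q$ edges, and *mark* the $i$th of them if the original edge belongs to budget $i$. The graphs now have no parallel edges. The marks of each budget lie in one layer, and different budgets use different layers. Choose $W\ge n$, polynomial in $n$, so that the vertices in each layer of each $D_s$ can be numbered by distinct elements of $\mathbb Z_W$.

The network has the same layers, each with vertex set $\mathbb Z_W$. Every pair of vertices in consecutive layers is joined by a *narrow* edge of capacity 1 and a *wide* edge of capacity $|S|$. We then contract the first layer to a source and the last to a sink, keeping all edges.

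There are $k=|S|W^2$ commodities $(s,\tau_0,\tau_1)$, with $\tau_0,\tau_1\in\mathbb Z_W$, each of unit demand from the source to the sink. For such a commodity, embed $D_s$ in the network by adding $\tau_0$ to the vertex numbers in even layers and $\tau_1$ in odd layers. Marked edges go to narrow edges and unmarked edges to wide ones. The commodity pays 0 on the edges of this image and 1 on all others.

Suppose $w_n=1$, and route each commodity along the image of its path from Lemma 3.1. In any layer, the $W^2$ shifts of one path use each narrow edge once, or each wide edge once. At most one seed uses narrow edges in that layer. All demands are therefore met within the capacities, at cost 0.

Suppose $w_n=0$. By Lemma 3.1, the narrow edges of at most $|S|/n$ layers meet every zero-cost path of every commodity. There are at most $k/n$ such edges. A feasible flow of cost at most $\alpha\le n/3$ therefore ships at most

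$$k/n+\alpha\le2k/n<k/\alpha$$

units, where we have used $k\ge n^2$.

**Theorem 3.3** *For multicommodity flow with per-commodity costs, with the number of commodities part of the input, it is P-complete under logspace reductions to distinguish the following cases:*

- *all demands can be met at cost 0;*
- *no feasible flow of cost at most $N^\delta$ ships an $N^{-\delta}$ fraction of the total demand.*

*This holds for undirected graphs with 0/1 costs, unit demands, polynomially bounded integer capacities, and a common source and sink.*

With a single cost vector, such an instance would be an ordinary single-commodity minimum-cost flow problem.

### 3.3 Multicommodity flow without costs

Direct the network of Section 3.2 from source to sink, and let $\ell$ be its number of edge layers. Number the commodities $1,\dots,k$. Put $\Gamma=(\mathbb Z_{\ell k^2+1})^2$ and $\gamma_i=(i,i^2)\in\Gamma$.

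The new network has vertices $(v,y)$ and $(e,y)$ for each old vertex $v$, old edge $e$ and $y\in\Gamma$. For each old edge $e=(v,v')$ and each $y$, it has the following arcs:

- an *exit arc* from $(e,y)$ to $(v',y)$, with the capacity of $e$;
- for each commodity $i$ that pays 0 on $e$, an *entry arc* of type $i$ and capacity 1 from $(v,y-\gamma_i)$ to $(e,y)$.

For each $i$ and $y$, there is a unit demand from $(\text{source},y)$ to $(\text{sink},y+\ell\gamma_i)$.

Consider a path for this demand, and let $i_1,\dots,i_\ell$ be the types of its entry arcs. Then $\sum_r i_r=\ell i$ and $\sum_r i_r^2=\ell i^2$. These equations hold over the integers, because all four quantities are smaller than the modulus. It follows that $\sum_r(i_r-i)^2=0$. The path therefore projects to a zero-cost path of commodity $i$.

If $w_n=1$, lift the path of each old commodity $i$ from every starting point $y$. For each edge $e$ of that path, the lifts use every exit arc of $e$ once and every entry arc of type $i$ once. So the capacities are respected.

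If $w_n=0$, take the exit arcs of the at most $k/n$ narrow edges found in Section 3.2. They separate all $k|\Gamma|$ demand pairs, and their total capacity is at most $k|\Gamma|/n$.

Replacing each arc by parallel arcs of capacity 1 gives our last result.

**Theorem 3.4** *Given a directed acyclic graph with unit capacities and $\kappa$ source–sink pairs, where $\kappa$ is part of the input, it is P-complete under logspace reductions to distinguish the following cases:*

- *all pairs can be joined by arc-disjoint paths;*
- *deleting fewer than $\kappa/N^\delta$ arcs separates every pair.*

*In particular, directed maximum concurrent flow and maximum multicommodity flow are P-complete to approximate within a factor $N^\delta$.*

## References

[1] B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. *ACM Trans. Algorithms*, 9, 2012.

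[2] O. Ben-Eliezer, R. Jayaram, D. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *Proc. PODS*, 2020.

[3] M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor. Checking the correctness of memories. *Algorithmica*, 12, 1994.

[4] J. Chuzhoy and S. Khanna. Hardness of directed routing with congestion. ECCC Report TR06-109, 2006.

[5] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[6] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

[7] U. Feige and J. Kilian. Making games short. In *Proc. STOC*, 1997.

[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proc. STOC*, 2002.

[9] L. Goldschlager, R. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21, 1982.

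[10] M. Grigoriadis and L. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.*, 21, 1996.

[11] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.

[12] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proc. SODA*, 2003.

[13] A. Itai. Two-commodity flow. *J. ACM*, 25, 1978.

[14] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *Proc. ITCS*, 2016.

[15] D. Karger and S. Plotkin. Adding multiple cost constraints to combinatorial optimization problems, with applications to multicommodity flows. In *Proc. STOC*, 1995.

[16] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44, 2015.

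[17] R. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7, 1975.

[18] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *Proc. STOC*, 1993.

[19] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39, 1992.

[20] M. Serna and P. Spirakis. Tight RNC approximations to max flow. In *Proc. STACS*, 1991.

[21] C. Stein and J. Wein. Approximating the minimum-cost maximum flow is P-complete. *Inform. Process. Lett.*, 42, 1992.

[22] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. *Parallel Process. Lett.*, 8, 1998.
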